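# Critical Thresholds for Scalable Decentralized Control of Rings and Lattices with Unreliable Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical, locally coupled linear plants on a $d$-dimensional torus, each with its own controller. The controllers exchange packets over links that fail independently. We assume that the downlinks, which include all links along the plant coupling, are perfect, and that information spreads strictly faster than the uncontrolled dynamics. We ask when the optimal average cost per plant, for positive definite quadratic weights and over all nonlinear control and relaying strategies, stays bounded as the network grows.

The answer is a spectral test. Each uncontrollable or unobservable mode $\lambda$ at a complex spatial frequency $w$ is compared with a number $\varphi(w)$ that depends only on the network. If $|\lambda|\varphi(w)<1$ for all such modes, a periodic linear strategy without acknowledgments has bounded cost per plant. If $|\lambda|\varphi(w)>1$ for one of them, the optimal cost grows at least exponentially in the side length, even if all failures are known in advance.

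On rings, where we assume one-sided coupling, the test is necessary and sufficient. For nearest-neighbor uplinks it gives the critical failure probability in closed form, and the threshold of Ouyang, Asghari and Nayyar is the term $w=0$. For $d\ge2$, where the case of equality remains open, $\varphi$ is determined by the limit shape of first-passage percolation. We exhibit a family of plants whose tolerance to packet loss is arbitrarily small on a ring, but at least $1/3$ in every higher dimension.

## I. Introduction

Irrigation canals, vehicle strings and power grids consist of many plants, each coupled to a few neighbors and run by its own controller. When these controllers communicate over links that drop packets, a designer needs to know how reliable each link must be. The designer also needs to know whether that reliability will still suffice when the network is enlarged.

For systems of fixed size, such questions are answered by critical loss probabilities. These are known for a single estimator or controller [3], [4], and for a sensor whose data are relayed through a lossy network [5]. Several controllers are harder to treat, because nonlinear strategies can outperform linear ones [6]. Ouyang, Asghari and Nayyar [1], building on [2], solved the case of a star. There, local controllers report to one remote controller over lossy uplinks and hear back over perfect downlinks. Under their standing assumptions, the average cost is finite exactly when each uplink satisfies $p|\lambda|^2<1$. Here $p$ is its failure probability, and $\lambda$ ranges over the modes that the local controller cannot reach.

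Growing networks have mostly been studied through spatially invariant models [7]. With reliable links, synthesis is convex when messages travel at least as fast as disturbances [8]. Recent work quantifies the effect of delays [9] and gives size-independent communication resources that suffice for near-optimal control [10]. The limits of local linear feedback are known to depend on the dimension of the lattice [11], [12]. Imperfect links have been included in the analysis of given feedback laws [13], [14]. To our knowledge, no earlier result determines which loss probabilities allow *some* strategy to keep the cost per plant bounded.

We answer this question for networks in which the local–remote pair of [1] is repeated along a ring or a lattice. Each controller is local to its own plant and remote to nearby plants. Three things change.

(i) A controller that corrects its own plant disturbs its neighbors. The cost can therefore grow exponentially with the size of the network even when each plant is locally controllable and each finite network has finite cost.

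(ii) In a star, a disturbance is known to one controller or to all. On a lattice it is known to a growing random set, whose possible values are unbounded in number.

(iii) The controllers do not know this set, yet their inputs must cancel accurately.

### A. Contributions of the Paper

The results hold for the model of Section III under Assumption 1 (perfect downlinks, and one-sided coupling on rings). The sufficiency results also need communication to outrun the uncontrolled plant (Assumptions 2 and 3). That condition is automatic when plants are coupled only through their inputs, as in [1].

1. We give a lower bound on the cost per plant that holds for all measurable control and relaying strategies, even with noncausal knowledge of the link states (Lemma 2).
2. On rings we obtain a necessary and sufficient condition for bounded cost per plant, with noisy output feedback and any finite set of lossy link offsets (Theorem 1). For nearest-neighbor uplinks, the condition $p|\lambda|^2<1$ of [1] becomes $|\lambda|^2\big(p+(1-p)|w|^2\big)<1$ for modes with $|w|\le1$ (Corollary 1).
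3. For $d\ge2$ we prove the same test, apart from the case of equality, and express it through the limit shape of first-passage percolation (Theorem 2). Rare long outages set the threshold on a ring, but do not affect it in higher dimensions.
4. Whenever the test is passed, bounded cost is achieved by a periodic linear strategy with no acknowledgments. Its memory and packet dimensions do not depend on the size of the network.

Several tools are borrowed. Relaying by flooding follows [5]. Following each disturbance through the controllers that know it is the viewpoint of [15], [16]. Solving Bézout equations by Gelfand theory is classical [17], [18]. The use of disjoint tubes in large deviation bounds comes from first-passage percolation [20], and the link between flat edges and oriented percolation is due to Durrett and Liggett [21].

### B. Organization

Section II fixes notation and Section III states the problem. Section IV describes the spread of information. Section V treats rings and Section VI treats higher dimensions. Sections VII and VIII discuss the results and conclude. The lemmas are proved in the Appendices.

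## II. Preliminaries

### A. Notations

Subscripts index time and superscripts index sites. The unit vectors of $\mathbb Z^d$ are $e_1,\dots,e_d$, and $\mathbf 1=e_1+\dots+e_d$. The transpose of $A$ is $A^\intercal$, whereas $A^T$ is its $T$-th power. For a random vector or matrix, $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. The letter $c$ denotes a positive constant that may change from line to line and never depends on time or on the network size.

### B. Operator Definitions

Write $w^k=w_1^{k_1}\cdots w_d^{k_d}$. We identify a finitely supported array of matrices $(G^k)_{k\in\mathbb Z^d}$ with the Laurent polynomial
$$G(w)=\sum_k G^k w^{-k}.$$
Products of polynomials correspond to convolutions of arrays. We set $\operatorname{supp}G=\{k:G^k\ne0\}$ and $\|G\|_1=\sum_k\|G^k\|$. For polynomial matrices $A$ and $B$ of sizes $n\times n$ and $n\times m$, let
$$\mathcal C=[B,\ AB,\ \dots,\ A^{n-1}B].$$

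## III. System Model and Problem Formulation

Each site $k$ of the torus $(\mathbb Z/N\mathbb Z)^d$ has a plant and a controller. The state $X^k_t\in\mathbb R^n$, input $U^k_t\in\mathbb R^m$ and measurement $Y_t^k$ satisfy
$$X^k_{t+1}=\sum_{j\in F}\big(A_jX^{k+j}_t+B_jU^{k+j}_t\big)+W^k_t,\qquad Y^k_t=CX^k_t+V^k_t, \tag{1}$$
with $X_0^k=0$. The finite set $F\subset\mathbb Z^d$ and the real matrices $A_j,B_j,C$ do not depend on $N$. The noises are independent, with $W^k_t\sim\mathcal N(0,I)$ and $V^k_t\sim\mathcal N(0,\Sigma_V)$, where $\Sigma_V\succeq0$. Exact observation of the local state is the case $C=I$, $\Sigma_V=0$. We put
$$A(w)=\sum_jA_jw^j,\qquad B(w)=\sum_jB_jw^j.$$

### A. Communication Model

Let $E\subset\mathbb Z^d\setminus\{0\}$ be finite, and let $\varrho=\max_{e\in E}|e|_\infty$. For every site $k$ and every $e\in E$ there is a link from $k$ to $k+e$. A packet sent on it at time $t$ arrives at time $t+1$ if $\Gamma^{k,e}_t=1$, and is lost otherwise. The link states $\Gamma^{k,e}_t$ are independent of each other and of the noises, with
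$$\mathbb P(\Gamma^{k,e}_t=0)=p_e\in[0,1).$$
We call $e$ *perfect* if $e\in E$ and $p_e=0$.

**Assumption 1.** For each $i$, $e_i\in E$ and $-e_i$ is perfect. For each $j\in F\setminus\{0\}$, $-j$ is perfect. If $d=1$, then $F\subset\{0,1,2,\dots\}$.

This assumption is in force throughout. We call the perfect links that it requires *downlinks*, and the links $e_i$ *uplinks*. As in [1], a controller that acts on another plant can talk reliably to that plant's controller, while the return link may fail.

### B. Information Structure and Cost

The information $I^k_t$ of controller $k$ consists of its own measurements and the packets it has received up to time $t$. A strategy $g$ specifies $U^k_t$ and all outgoing packets as measurable functions of $I^k_t$. Packets are real vectors of any finite dimension. Different sites may use different functions, and the strategy may depend on $N$.

For fixed $Q\succ0$ and $R\succ0$, the average cost per plant is
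$$J_N(g)=\limsup_{\tau\to\infty}\frac1{\tau N^d}\sum_{t<\tau}\sum_k\mathbb E^g\big[(X^k_t)^\intercal QX^k_t+(U^k_t)^\intercal RU^k_t\big].$$

### C. Problem Formulation

Let $J_N^*=\inf_gJ_N(g)$. We call the system *scalable* if $\limsup_{N\to\infty}J^*_N<\infty$.

**Problem 1.** Determine the failure probabilities for which the system is scalable.

The plant enters the answer through the following set. Let $\mathcal W=\mathbb C$ if $d=1$, and $\mathcal W=(\mathbb C\setminus\{0\})^d$ if $d\ge2$.

**Definition 1.** A pair $(\lambda,w)\in\mathbb C\times\mathcal W$ is a *hidden mode* if
$$\operatorname{rank}[\lambda I-A(w),\ B(w)]<n\quad\text{or}\quad\operatorname{rank}[\lambda I-A(w)^\intercal,\ C^\intercal]<n.$$
It is *uncontrollable* in the first case and *unobservable* in the second.

**Remark 1.** Suppose no hidden mode has $|\lambda|\ge1$ and $|w_1|=\dots=|w_d|=1$. By the discrete Fourier transform, (1) is then stabilizable and detectable for every $N$. The downlinks carry every measurement around the torus within $dN$ steps, so all controllers can run one delayed centralized controller. Hence $J_N^*<\infty$ for every $N$, whatever the remaining failure probabilities. The thresholds below cannot be detected by asking whether a given finite network has finite cost.

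## IV. The Spread of Information

Suppose a message starts at the origin of $\mathbb Z^d$, and every controller that holds it sends it on all its links at every step. We call this a *flood*. The *informed set* evolves as
$$S_0=\{0\},\qquad S_{t+1}=S_t\cup\{k+e:\ k\in S_t,\ e\in E,\ \Gamma^{k,e}_t=1\}.$$
This is a growth model of Richardson type [19], or equivalently first-passage percolation with geometric passage times. Since $S_t\subset[-\varrho t,\varrho t]^d$, a flood on the torus has the same law as long as $2\varrho t<N$.

For $w\in\mathcal W$ define
$$\mu_t(w)=\min_{k\in S_t}|w^k|^2,\qquad \varphi(w)=\lim_{t\to\infty}\big(\mathbb E\mu_t(w)\big)^{1/(2t)}. \tag{2}$$
For $d=1$ and $w=0$, $\mu_t$ is defined by continuity. It is then the indicator of $\{\max S_t=0\}$.

**Lemma 1.**

1. The limit in (2) exists and lies in $[0,1]$. It satisfies $\mathbb E\mu_t(w)\ge\varphi(w)^{2t}$ for all $t$. The function $\varphi$ is upper semicontinuous and depends only on $|w_1|,\dots,|w_d|$.
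2. The set of sites whose floods, started at a common time, reach the origin within $t$ steps has the law of $-S_t$.

*Proof.* See Appendix A. ∎

To see why $\varphi$ matters, take an uncontrollable mode $(\lambda,w)$ with left null vector $v^*$. In the response $x_t$ to one disturbance, the weighted sum $\sum_kw^{-k}v^*x^k_t$ grows like $\lambda^t$ whatever the inputs are. The controllers can make the state small only by moving it to informed sites of large weight. The best available site reduces it by the factor $\mu_t(w)^{1/2}$. This suggests the test
$$|\lambda|\,\varphi(w)<1\quad\text{for every hidden mode }(\lambda,w). \tag{3}$$

## V. Scalable Control on a Ring

We justify (3) by answering three questions.

- **(Q1)** How large must the cost be when (3) fails?
- **(Q2)** What must be achieved for a single disturbance in order to obtain a scalable strategy?
- **(Q3)** Can this be achieved whenever (3) holds?

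The answers to Q1 and Q2 hold in every dimension.

### A. Answering Q1

**Lemma 2.** Let $d\ge1$ and $t_N=\lfloor (N-1)/(2\varrho)\rfloor$. For every hidden mode $(\lambda,w)$ and every strategy $g$,
$$J_N(g)\ \ge\ \lambda_{\min}(Q)\sum_{t=0}^{t_N}\frac{\big(|\lambda|\varphi(w)\big)^{2t}}{(2\varrho t+1)^d}. \tag{4}$$
This remains true if all controllers know all past and future link states.

*Proof.* See Appendix B. ∎

### B. Answering Q2

Our strategy works in periods of length $T$. Controllers spend most of each period communicating, and act only in its last $n$ steps.

**Definition 2.** A *damping rule* of period $T$ for $(A,B)$ consists of an integer $0\le T'\le T-n$ and, for each possible value $S$ of $S_{T'}$, a real $nm\times n$ Laurent polynomial matrix $u_S$. With
$$\Delta=\{j\in\mathbb Z_{\ge0}^d:\ |j|_1\le T-n-T'\},\qquad \Phi_S=A^T+\mathcal Cu_S,$$
we require:

(a) The coefficient $u_S^k$ depends on $S$ only through $S\cap(k+\Delta)$, and vanishes when this set is empty.

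(b) $\sum_k\|\Phi^k_{S_{T'}}\|_{L^2}\le1/2$.

Condition (a) lets a controller compute its input from the part of the informed set just above it. Condition (b) says that one period contracts a disturbance.

**Lemma 3.** Let $d\ge1$. Suppose $(A,B)$ and $(A^\intercal,C^\intercal)$ have damping rules of the same period $T$. Then there are strategies $g_N$ with $\sup_{N>2\varrho T}J_N(g_N)<\infty$. They are $T$-periodic, identical at all sites, and linear in the measurements for fixed link states. They use no acknowledgments, and their memory and packet dimensions do not depend on $N$.

*Proof.* See Appendix C. ∎

### C. Answering Q3

Now let $d=1$. Constant matrices, including zero, have degree $0$.

**Assumption 2.** The offset $-r$ is perfect for some integer $r>\deg A(w)$.

**Lemma 4.** Let $d=1$, and suppose Assumption 2 and (3) hold. Then $(A,B)$ and $(A^\intercal,C^\intercal)$ have damping rules of every sufficiently large period.

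*Proof.* See Appendix D. ∎

The proof isolates a finite-dimensional part of the response that no input can remove. It moves this part to the ends of the informed set by a telescoping sum of local inputs. No controller needs to know where those ends are.

### D. Summary of the Results for Rings

**Theorem 1.** Let $d=1$, and suppose Assumptions 1 and 2 hold.

(i) The system is scalable if and only if (3) holds. In that case the strategies of Lemma 3 have bounded cost per plant.

(ii) If (3) fails, then $J^*_N\to\infty$. If $|\lambda|\varphi(w)>1$ for some hidden mode, then $J_N^*\ge e^{cN}$ for all large $N$.

(iii) Both statements remain true if all link states are revealed to all controllers in advance.

*Proof.* Lemmas 3 and 4 give sufficiency. If $|\lambda|\varphi(w)\ge1$, the sum in (4) is at least $\sum_{t\le t_N}(2\varrho t+1)^{-1}$, which diverges. If the inequality is strict, its last term grows exponentially in $N$. Part (iii) follows from the last sentence of Lemma 2. ∎

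**Corollary 1.** In Theorem 1, let $E=\{1,-1,\dots,-r\}$, with perfect negative offsets and uplink failure probability $p$. The system is scalable if and only if

(a) $|\lambda|<|w|^r$ for every hidden mode with $|w|\ge1$, and

(b) $p<p_c$, where
$$p_c=\min\left\{\frac{|\lambda|^{-2}-|w|^2}{1-|w|^2}:\ (\lambda,w)\text{ hidden},\ |w|<1\le|\lambda|\right\}, \tag{5}$$
with $p_c=1$ if the set is empty.

*Proof.* Here $\min S_t=-rt$, and $\max S_t$ is binomial with parameters $t$ and $1-p$. Hence $\varphi(w)=|w|^{-r}$ for $|w|\ge1$, and
$$\varphi(w)^2=p+(1-p)|w|^2\qquad\text{for }|w|\le1.$$
Under (a), the hidden modes with $|w|\le1\le|\lambda|$ form a compact set that avoids $|w|=1$. So the minimum in (5) is attained, and (3) is equivalent to (a) and (b). ∎

**Remark 2.** For $C=I$, the hidden modes with $w=0$ are the unreachable modes of $(A_0,B_0)$. They contribute $|\lambda|^{-2}$ to (5), which is the threshold of [1]. Modes with $w\ne0$ arise from the coupling between plants and can make $p_c$ much smaller.

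## VI. Extension to Higher Dimensions

Let $d\ge2$. The coupling set $F$ may now point in any direction. Only Q3 remains to be answered, and we first identify $\varphi$.

### A. The Limit Shape

For $\kappa\in\mathbb R^d$ let $M_t(\kappa)=\max_{k\in S_t}\kappa\cdot k$. Restarting the flood at a maximizer shows that $\mathbb EM_t(\kappa)$ is superadditive in $t$. We can therefore define
$$h(\kappa)=\lim_{t\to\infty}\frac{\mathbb EM_t(\kappa)}t=\sup_{t\ge1}\frac{\mathbb EM_t(\kappa)}t. \tag{6}$$
This function is convex and positively homogeneous. It is thus the support function of the compact convex set
$$\Omega=\{x\in\mathbb R^d:\ \kappa\cdot x\le h(\kappa)\text{ for all }\kappa\},$$
the *limit shape* of the flood. Taking $t=1$ in (6) gives $(1-p_e)e\in\Omega$ for each $e\in E$. In particular, $0$ is an interior point of $\Omega$.

For $w\in\mathcal W$, put $\kappa(w)=(-\log|w_1|,\dots,-\log|w_d|)$. Then $\mu_t(w)=e^{-2M_t(\kappa(w))}$.

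**Lemma 5.** Let $d\ge2$, $0<\theta<1$ and $\Lambda>0$. For all large $T$,
$$\mathbb P\big(\theta T\Omega\cap\mathbb Z^d\not\subset S_{T-n}\big)\le e^{-\Lambda T}. \tag{7}$$
Consequently $\varphi(w)=e^{-h(\kappa(w))}$.

*Proof.* See Appendix E. ∎

### B. Answering Q3

**Assumption 3.** The set $\operatorname{supp}A=\{-j:A_j\ne0\}$ lies in the interior of $\Omega$.

It suffices that this set lie in the interior of the convex hull of the points $(1-p_e)e$, $e\in E$. Like Assumption 2, it always holds when $A_j=0$ for $j\neq0$.

**Lemma 6.** Let $d\ge2$, and suppose Assumption 3 and (3) hold. Then $(A,B)$ and $(A^\intercal,C^\intercal)$ have damping rules of every sufficiently large period.

*Proof.* See Appendix F. ∎

### C. Summary of the Results for Lattices

**Theorem 2.** Let $d\ge2$, and suppose Assumptions 1 and 3 hold.

(i) If $|\lambda|<e^{h(\kappa(w))}$ for every hidden mode, the system is scalable, and the strategies of Lemma 3 have bounded cost per plant.

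(ii) If $|\lambda|>e^{h(\kappa(w))}$ for some hidden mode, then $J^*_N\ge e^{cN}$ for all large $N$. This holds even if all link states are revealed in advance.

*Proof.* Combine Lemmas 2, 3, 5 and 6. ∎

To compare dimensions, give each controller $d$ scalar inputs. The $i$-th input acts on its own plant and, more strongly, on the neighbor in direction $-e_i$:
$$X^k_{t+1}=aX^k_t+\sum_{i=1}^d\big(\beta U^{k,i}_t-U^{k+e_i,i}_t\big)+W^k_t,\qquad Y^k_t=X^k_t, \tag{8}$$
where $0\le\beta<1<a$. Take $E=\{\pm e_1,\dots,\pm e_d\}$, and let each uplink fail with probability $p<1$.

**Corollary 2.** For system (8):

(i) If $d=1$, it is scalable if and only if $p<(a^{-2}-\beta^2)/(1-\beta^2)$.

(ii) If $d\ge2$ and $a\beta<1$, it is scalable for every $p<1/3$. If moreover $\beta=0$, it is scalable for every $p<1$.

(iii) If $a\beta>1$, it is not scalable for any $d$ or $p$.

*Proof.* See Appendix G. ∎

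For example, let $a=1.9$ and $\beta=1/2$. Each plant is controllable from its own input, so the formula of [1] places no restriction on $p$. Yet the ring requires $p<0.0360\ldots$, while the planar network tolerates every $p<1/3$. As $a\beta\uparrow1$, the ring threshold tends to zero and the planar guarantee does not change.

## VII. Discussion

### A. The Informed Set as a Mode

The analysis in [1] uses an auxiliary jump system, which is presented there as a mathematical device. Its mode can be read as the informed set of one disturbance. That set remains a single local controller with probability $p$ at each step, and otherwise becomes the whole network. This explains why a star needs only one mode per local controller and one more. On a lattice, the corresponding mode process is $S_t$. Our theorems show that the threshold depends on this process only through $\varphi$.

### B. The Role of Dimension

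Jensen's inequality gives $\varphi\ge e^{-h}$ in any dimension. In the ring of Corollary 1 the inequality is strict when $0<p<1$ and $0<|w|<1$. One link can hold back the front for $t$ steps with probability $p^t$, and slow fronts dominate the second moment. The mean speed of information therefore gives the wrong threshold.

For $d\ge2$, the downlinks feed arbitrarily many disjoint routes. By (7), a substantial slowdown is less likely than any exponential, so no plant grows fast enough to be affected by it.

### C. Limitations

We locate the boundary of scalability but do not compute optimal gains, and the cost of our strategies may be large. For $d\ge2$ we do not decide the case in which the maximum of $|\lambda|\varphi(w)$ equals one. The shape $\Omega$ is generally not known in closed form, although (6) gives computable lower bounds that converge to $h$. Finally, Lemma 2 relies on the perfect links along the coupling. Without them, controllers could signal through the plant beyond the informed set.

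## VIII. Conclusion

For lattices of coupled plants with perfect downlinks and sufficiently fast communication, bounded cost per plant is governed by a comparison between hidden modes and the spread of information. The test is exact on rings with one-sided coupling, and exact up to the case of equality in higher dimensions. When it is passed, a periodic linear strategy suffices. When it is strictly violated, neither nonlinear strategies nor advance knowledge of the losses prevents exponential growth of the cost.

## Appendix A: Proof of Lemma 1

Choose a site of $S_s$ that attains $\mu_s(w)$. If $d=1$ and $w=0$, choose the largest site. The flood started there at time $s$ is contained in the original flood. Relative to its starting point, it is an independent copy of $(S_t)$. Hence
$$\mathbb E\mu_{s+t}\le\mathbb E\mu_s\,\mathbb E\mu_t.$$
By Fekete's lemma, the limit in (2) exists and equals $\inf_{t\ge1}(\mathbb E\mu_t)^{1/(2t)}$. Each function in this infimum is continuous, is at most one, and depends only on the moduli $|w_i|$. This proves part 1.

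For part 2, map the link $k\to k+e$ at time $s$ to the link $-k-e\to-k$ at time $t-1-s$. This bijection preserves offsets, so it preserves the law of the link states. It turns a time-ordered path from $k$ to $0$ into a time-ordered path from $0$ to $-k$. ∎

## Appendix B: Proof of Lemma 2

Let $\Gamma$ denote all link states, on which the strategy may depend. We may assume $J_N(g)<\infty$, so that all states and inputs are square integrable. Fix $\tau>t_N$. By Lemma 1 and the bound $|S_t|\le(2\varrho t+1)^d$, it suffices to prove
$$N^{-d}\sum_\ell\mathbb E|X^\ell_\tau|^2\ \ge\ \sum_{t=0}^{t_N}|\lambda|^{2t}\,\mathbb E\frac{\mu_t(w)}{|S_t|}. \tag{9}$$
Floods lasting at most $t_N$ steps do not wrap around the torus, so we view them in $\mathbb Z^d$.

### A. Uncontrollable modes

Take a unit vector $v$ with $v^*A(w)=\lambda v^*$ and $v^*B(w)=0$. Fix a noise $W^k_s$, and let $k+S_t$ be the flood started at $k$ at time $s+1$.

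For fixed $\Gamma$ and $\ell\notin S_t$, the state, information and input at site $k+\ell$ at time $s+1+t$ do not depend on $W^k_s$. This is clear for $t=0$. For the inductive step, the new state and information at a site are determined by fresh noises, by its own past, and by the sites with an active link to it. By Assumption 1, those sites include all others that appear in its dynamics.

Define
$$G^\ell_t=\mathbb E\big[X^{k+\ell}_{s+1+t}(W^k_s)^\intercal\mid\Gamma\big],\qquad H^\ell_t=\mathbb E\big[U^{k+\ell}_{s+1+t}(W^k_s)^\intercal\mid\Gamma\big].$$
Both arrays are supported in $S_t$. By (1), $G_0=I$ and $G_{t+1}=AG_t+BH_t$. Hence $v^*G_t(w)=\lambda^tv^*$, and the Cauchy–Schwarz inequality gives
$$\sum_\ell\|G^\ell_t\|_F^2\ \ge\ \frac{|\lambda|^{2t}}{\sum_{\ell\in S_t}|w^{-\ell}|^2}\ \ge\ |\lambda|^{2t}\frac{\mu_t(w)}{|S_t|}. \tag{10}$$
If $d=1$ and $w=0$, argue on the event $\{\max S_t=0\}$. There, all the arrays involved are polynomials in $w$ and can be evaluated at $0$. Off that event the final bound in (10) is zero.

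Given $\Gamma$, the coordinates of all the noises $W^k_s$ are orthonormal. Apply Bessel's inequality to each $X^\ell_\tau$ and sum over $\ell$. Then use (10) for every $k$ and every $s=\tau-1-t$ with $t\le t_N$. Taking expectations gives (9).

### B. Unobservable modes

Take a unit vector $v$ with $A(w)v=\lambda v$ and $Cv=0$. We bound $\mathbb E|X^0_\tau|^2$; the same argument applies at every site.

Fix $\Gamma$ and $t\le t_N$. For $0\le i\le t$, let $D_i$ be the set of sites whose floods, started at time $\tau-t+i$, reach $0$ by time $\tau$. Then $D_t=\{0\}$. Moreover, $D_i$ contains $D_{i+1}$ and every site with an active link into $D_{i+1}$ at time $\tau-t+i$. In particular, $D_i\supset D_{i+1}+F$.

Let $\alpha\in\mathbb C$. Add $\operatorname{Re}(\alpha w^kv)$ to $W^k_{\tau-t-1}$ for every $k\in D_0$. We claim that, for $k\in D_i$,

- the state $X^k_{\tau-t+i}$ changes by $\operatorname{Re}(\alpha\lambda^iw^kv)$, and
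- the information $I^k_{\tau-t+i}$ does not change.

For $i=0$ this follows from $Cv=0$. If it holds for $i$, then the inputs and packets produced in $D_i$ are unchanged. The identities $\sum_jA_jw^{k+j}v=\lambda w^kv$ and $Cv=0$ then give the claim for $i+1$.

Thus $X^0_\tau$ changes by $\operatorname{Re}(\alpha\lambda^tv)$. Now let $W$ be standard Gaussian, and suppose a square integrable function satisfies $f(W+\epsilon a)=f(W)+\epsilon b$ for all real $\epsilon$. Splitting $W$ along $a$ and its orthogonal complement gives $\mathbb E[f(W)W^\intercal]a=b$.

Apply this to the stacked noise $W_{\tau-t-1}$, with $\alpha=1$ and $\alpha=\sqrt{-1}$. We obtain
$$\sum_{k\in D_0}\mathbb E\big[X^0_\tau(W^k_{\tau-t-1})^\intercal\mid\Gamma\big]\,w^kv=\lambda^tv.$$
By Cauchy–Schwarz, the squared Frobenius norms of these conditional covariances sum to at least $|\lambda|^{2t}/\sum_{k\in D_0}|w^k|^2$. For $d=1$ and $w=0$, use this only on the event $\{\min D_0=0\}$, with $0^0=1$.

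By Lemma 1, $-D_0$ has the law of $S_t$. Bessel's inequality, summed over $t\le t_N$, gives (9). ∎

## Appendix C: Proof of Lemma 3

Let $(u_S,\Phi_S)$ be the rule for $(A,B)$, and $(\bar u_S,\bar\Phi_S)$ the rule for $(A^\intercal,C^\intercal)$. In each part below, $T'$ and $\Delta$ refer to the rule in use, and constants may depend on the rules. Messages are tagged with their displacement from their source, and all messages for a link share one packet.

Controller $k$ maintains an estimate, with $\hat X_0^k=0$ and
$$\hat X^k_{t+1}=\sum_{j\in F}\big(A_j\hat X^{k+j}_t+B_jU^{k+j}_t\big)+\xi^k_{t+1}.$$
The terms of the sum reach it over the downlinks. The correction $\xi_t^k$ is zero unless $t$ is a positive multiple of $T$. Write $\tilde X=X-\hat X$.

### A. Estimation

In period $q$, controller $k$ stacks the innovations $Y^k_t-C\hat X^k_t$, for $qT\le t<qT+n$, into a vector $\eta^k$. Up to noise terms, $\eta=\mathcal O\tilde X_{qT}$, where $\mathcal O$ has block rows $C,CA,\dots,CA^{n-1}$.

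From time $qT+n$, these vectors are relayed along the links $-e_i$ for $T-n-T'$ steps. Controller $k$ then holds $\eta^{k+j}$ for all $j\in\Delta$. It floods this bundle for the remaining $T'$ steps.

At time $(q+1)T$, controller $\ell$ holds the bundles of a set of sites $\ell-S$. It knows $S$ from the tags, and $S$ has the law of $S_{T'}$ by Lemma 1. It sets
$$\xi^\ell_{(q+1)T}=-\sum_k(\bar u^k_S)^\intercal\eta^{\ell-k}.$$
By Definition 2(a), only $k\in S-\Delta$ contribute, so the required innovations are available. Since $\bar\Phi_S^\intercal=A^T+\bar u_S^\intercal\mathcal O$,
$$\tilde X^\ell_{(q+1)T}=\sum_k(\bar\Phi^k_S)^\intercal\tilde X^{\ell-k}_{qT}+\text{noise}.$$
The noise term has bounded $L^2$ norm, because the rule takes finitely many values.

The set $S$ depends only on link states in period $q$, so it is independent of $\tilde X_{qT}$. Minkowski's inequality and Definition 2(b) give
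$$\max_\ell\|\tilde X^\ell_{(q+1)T}\|_{L^2}\le\tfrac12\max_\ell\|\tilde X^\ell_{qT}\|_{L^2}+c. \tag{11}$$
Hence $\tilde X_{qT}^\ell$ and $\xi_{qT}^\ell$ are bounded in $L^2$, uniformly in $\ell$, $q$ and $N$.

### B. Control

From time $qT$, each controller $o$ floods $\hat X^o_{qT}$ for $T'$ steps. Call the resulting informed set $o+S(o)$. Each of its members then sends this estimate, with its own position, along the links $-e_i$ for $T-n-T'$ steps.

At time $(q+1)T-n$, controller $o+k$ therefore knows $S(o)\cap(k+\Delta)$. It also knows $\hat X^o_{qT}$ if this set is nonempty. By Definition 2(a), controller $\ell$ can compute
$$\sum_ku^k_{S(\ell-k)}\hat X^{\ell-k}_{qT}\in\mathbb R^{nm}.$$
For $i=0,\dots,n-1$, it applies block $i$ of this vector at time $(q+1)T-1-i$. At all other times its input is zero. Then
$$\hat X^\ell_{(q+1)T}=\sum_k\Phi^k_{S(\ell-k)}\hat X^{\ell-k}_{qT}+\xi^\ell_{(q+1)T}.$$
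Each $S(o)$ has the law of $S_{T'}$ and is independent of $\hat X_{qT}$. So (11) also holds for $\hat X$. Independence between different floods is not needed.

Within a period, each state and input is a combination of boundedly many sampled variables and noises, with bounded coefficients. Their second moments are therefore uniformly bounded. The remaining properties follow from the construction, since no message is kept beyond its period. ∎

## Appendix D: Proof of Lemma 4

We treat $(A,B)$ using only its uncontrollable modes. The same proof applies to $(A^\intercal,C^\intercal)$. Let $\delta=\deg A$. Constants do not depend on $T$, and maps on vectors are applied to matrices column by column.

**Step 1: The part that inputs cannot remove.** Let $\mathcal M=\mathcal C\,\mathbb R[w]^{nm}$. By the Cayley–Hamilton theorem, $A\mathcal M\subset\mathcal M$. Take a Smith normal form
$$\mathcal C=P\begin{bmatrix}D&0\\0&0\end{bmatrix}P',$$
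where $P,P'$ are unimodular and $D$ is a nonsingular diagonal $\nu\times\nu$ polynomial matrix. Write $P=[P_1,P_2]$, where $P_1$ has $\nu$ columns. Let $L_1,L_2$ be the corresponding block rows of $P^{-1}$. Empty blocks are allowed. The Smith form shows that
$$\text{every }x\in\mathcal M\text{ equals }\mathcal Cu\text{ for some polynomial }u\text{ with }\deg u\le\deg x+c. \tag{12}$$

Let $\overline{\mathcal M}=P_1\mathbb R[w]^\nu=\ker L_2$. This is the set of $x$ such that $fx\in\mathcal M$ for some nonzero polynomial $f$, so it is also $A$-invariant. The quotient $\mathcal T=\overline{\mathcal M}/\mathcal M$ is a finite-dimensional real vector space. Multiplication by $A$ and by $w$ induces commuting operators $\bar A$ and $\bar w$ on it.

Let $\pi:\overline{\mathcal M}\to\mathcal T$ be the quotient map, and fix a linear right inverse $\sigma$. The values of $\sigma$ have bounded degree.

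We claim that every joint eigenvalue $(\lambda,\omega)$ of $(\bar A,\bar w)$ is an uncontrollable mode. Let $f(z,w)$ be any $n\times n$ minor of $[zI-A(w),B(w)]$. Cramer's rule gives polynomial matrices $G,H$ with
$$f(z,w)I=(zI-A)G(z,w)+BH(z,w).$$
Expand in powers of $z$, and replace $z^i$ by left multiplication with $A^i$. The first term on the right cancels, so the columns of $f(A,w)$ lie in $\mathcal M$. Hence $f(\bar A,\bar w)=0$, and therefore $f(\lambda,\omega)=0$. This proves the claim.

**Step 2: Decomposition of the free response.** Put $\hat A=L_2AP_2$. Then $L_2A=\hat AL_2$ and $L_2B=0$. Since $L_2(w)$ has full row rank for every $w$, each eigenvalue $\lambda$ of $\hat A(w)$ gives an uncontrollable mode $(\lambda,w)$.

On $|w|=1$ we have $\varphi=1$, so (3) makes $\hat A(w)$ Schur stable there. By compactness, $\hat A(w)^s$ decays exponentially, uniformly on the unit circle. Also, $\hat A^s=L_2A^sP_2$ has degree at most $\delta s+c$. Bounding each coefficient by the maximum on the circle gives $\|\hat A^s\|_1\le c\theta^s$ for some $\theta\in(0,1)$.

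Define $g_0=P_1L_1$ and $g_s=(AP_2-P_2\hat A)\hat A^{s-1}L_2$ for $s\ge1$. Then
$$L_2g_s=0,\qquad\deg g_s\le\delta s+c,\qquad\|g_s\|_1\le c\theta^s.$$
Telescoping gives
$$A^T=P_2\hat A^TL_2+\sum_{s=0}^TA^{T-s}g_s. \tag{13}$$
Let $y=\sum_{s=0}^T\bar A^{T-s}\pi(g_s)$. Split $y=y'+y''$ according to the spectral subspaces of $\bar w$ for $|\omega|\le1$ and $|\omega|>1$. The operator $\bar w$ is invertible on the second subspace.

**Step 3: The rule.** For integers $i,j\ge0$, define
$$\Psi_{i,j}=P_2\hat A^TL_2+w^{-i}\sigma(\bar w^iy')+w^{j+\varrho}\sigma(\bar w^{-j-\varrho}y'').$$
This is the response with $y'$ moved to the vicinity of site $i$, and $y''$ to the vicinity of site $-j$.

By (13), the columns of $\Psi_{0,0}-A^T$ lie in $\overline{\mathcal M}$ and are mapped to zero by $\pi$. So (12) gives
$$\Psi_{0,0}-A^T=\mathcal Cu_0,\qquad\deg u_0\le\delta T+c.$$
For $i,j\ge1$, the two matrices
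$$\sigma(\bar w^iy')-w\,\sigma(\bar w^{i-1}y'),\qquad w\,\sigma(\bar w^{-j-\varrho}y'')-\sigma(\bar w^{-j-\varrho+1}y'')$$
also have columns in $\mathcal M$, and their degrees are bounded. Write them as $\mathcal Cu_i'$ and $\mathcal Cu_j''$. By (12), we can take $\deg u_i',\deg u_j''\le c_0$, for an integer $c_0$ independent of $i,j,T$.

Set $T'=T-n-c_0-\varrho$, so that $\Delta=\{0,\dots,c_0+\varrho\}$. For a possible value $S$ of $S_{T'}$, let $k_+=\max S$ and $k_-=-\min S$. Define
$$u_S=u_0+\sum_{i=1}^{k_+}w^{-i}u_i'+\sum_{j=1}^{k_-}w^{j+\varrho-1}u_j''.$$
The sums telescope, and $\Phi_S=\Psi_{k_+,k_-}$.

We check Definition 2(a) term by term.

- The support of $u_0$ lies in $[-\delta T-c,0]$. The perfect offsets $-r$ and $-1$ inform any site $-x\le0$ within $x/r+r$ steps. As $r>\delta$, this support lies in every possible $S$ once $T$ is large.
- The term with index $i$ is supported in $[i-c_0,i]$. Since links have length at most $\varrho$, it is present exactly when $S$ meets $[i,i+\varrho-1]$. This interval lies in $k+\Delta$ for every $k$ in the support.
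- The term with index $j$ is supported in $[-j-\varrho+1-c_0,\,-j-\varrho+1]$. It is present exactly when $S$ meets $[-j-\varrho+1,-j]$. This interval again lies in $k+\Delta$ for every $k$ in the support.

**Step 4: Contraction.** The first term of $\Psi_{k_+,k_-}$ is exponentially small in $T$. For the other two, work in one joint generalized eigenspace of the complexification of $\mathcal T$, with eigenvalue $(\lambda,\omega)$. By Step 1 and (3), $|\lambda|\varphi(\omega)<1$.

If $\omega\ne0$, let $b=|\omega|$. If $\omega=0$, use upper semicontinuity to choose $b\in(0,1)$ with $|\lambda|\varphi(b)<1$. Then choose $a>|\lambda|$ with $a\varphi(b)<1$, and put $b_+=\max(1,b)$.

Write $\lesssim$ for inequality up to a factor polynomial in $T$. On this eigenspace, $\|\bar A^i\|\lesssim a^i$ and $\|\bar w^i\|\lesssim b^i$ for $0\le i\le cT$. If $b>1$, the second bound also holds for $-cT\le i\le0$.

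Since $g_s=P_1(L_1g_s)$, we obtain $\pi(g_s)$ by evaluating the entries of $L_1g_s$ at $\bar w$ and applying them to the columns of $\pi(P_1)$. The component of $\pi(g_s)$ in our eigenspace therefore has norm $\lesssim(\theta b_+^\delta)^s$.

Moving this component to the end of the informed set contributes the factor $b^{k_+}$ if $b\le1$, and at most $b^{-k_-}$ if $b>1$. Both expressions equal $\mu_{T'}(b)^{1/2}$ in their respective cases. For any fixed $\epsilon>0$, the $L^2$ norm of this factor is at most $c(\varphi(b)+\epsilon)^T$. So the moved component has $L^2$ norm
$$\lesssim\ \sum_{s=0}^T\big[a(\varphi(b)+\epsilon)\big]^{T-s}\big[\theta b_+^\delta(\varphi(b)+\epsilon)\big]^s.$$
Since $0$ and $-rt$ belong to $S_t$, we have $\varphi(b)\le b_+^{-r}\le b_+^{-\delta}$. Both brackets are thus less than one when $\epsilon$ is small.

It follows that $\mathbb E\|\Phi_{S_{T'}}\|_1^2$ is exponentially small in $T$. All the $\Phi_S$ are supported in one interval of length $cT$, so Definition 2(b) holds for all large $T$. ∎

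## Appendix E: Proof of Lemma 5

Let $\tau(b)=\min\{t:b\in S_t\}$.

**Step 1: Mean passage times.** Let $v$ be an interior point of $\Omega$, and let $\epsilon>0$. We show that there are $b\in\mathbb Z^d$ and an integer $t_1\ge1$ with
$$\mathbb E\tau(b)<t_1,\qquad|b/t_1-v|_\infty\le\epsilon. \tag{14}$$
The functions $\mathbb EM_t/t$ have a common Lipschitz constant, so they converge to $h$ uniformly on the unit sphere. Hence there is $t_0$ such that $t_0\,\kappa\cdot v\le\mathbb EM_{t_0}(\kappa)$ for all $\kappa$.

Now $\mathbb EM_{t_0}$ is the support function of the Minkowski sum $\sum_S\mathbb P(S_{t_0}=S)\operatorname{conv}S$. So $t_0v$ belongs to this sum. Using auxiliary randomization, we can therefore select a point $\xi\in S_{t_0}$ with $\mathbb E\xi=t_0v$.

Restart the flood from the selected point $q$ times. This gives bounded i.i.d. increments with $\xi_1+\dots+\xi_q\in S_{qt_0}$. Their sum has mean distance $O(\sqrt q)$ from $b=\lfloor qt_0v\rfloor$. The links $\pm e_i$ cover the remaining distance in mean time $O(\sqrt q)$. Thus $\mathbb E\tau(b)\le qt_0+O(\sqrt q)$, and (14) follows for large $q$.

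**Step 2: One tube.** Let $\tau_D(b)$ be the passage time using only sites in $[-D,D]^d$. It decreases to $\tau(b)$ as $D\to\infty$. For large $D$ it is bounded by the passage time along one fixed path, which is a finite sum of geometric variables. We can thus fix $D$ so that $\mathbb E\tau_D(b)<t_1$ and $\tau_D(b)$ has an exponential moment.

Start at any site $y$, and chain $q$ such passages through $y+b,\dots,y+qb$. Link states are independent in time, so the durations are i.i.d. by the strong Markov property. By Chernoff's bound, their sum exceeds $qt_1$ with probability at most $e^{-\gamma q}$, where $\gamma>0$ does not depend on $q$. Only links inside the tube $y+\mathbb Rb+[-D,D]^d$ are used.

**Step 3: Many tubes.** Since $d\ge2$, some unit vector $e_a$ lies outside $\mathbb Rb$. Choose an integer $D'$ such that the tubes through $y_i=-iD'e_a$, $i\ge0$, are pairwise disjoint.

Fix an integer $L$. The downlinks inform $y_1,\dots,y_L$ by time $LD'$. From that time, run the passages of Step 2 in these $L$ tubes. They are independent. If one of them finishes within $qt_1$ steps, the downlinks carry the message from its endpoint to $y_L+qb$. Hence
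$$\mathbb P\big(y_L+qb\notin S_{qt_1+2LD'}\big)\le e^{-\gamma qL}. \tag{15}$$

**Step 4: Covering.** Choose $\epsilon\in(0,1/(6d))$ so small that
$$v_x=\frac{x+2\epsilon\mathbf 1}{1-6d\epsilon}$$
is interior to $\Omega$ for all $x\in\theta\Omega$. Fix such an $x$. Apply Steps 1–3 to $v_x$, with accuracy $\epsilon/2$ in (14), and take $q=\lfloor(1-6d\epsilon)T/t_1\rfloor$.

For fixed $L$ and large $T$, the point $z=y_L+qb$ satisfies $|z/T-x-2\epsilon\mathbf 1|_\infty\le\epsilon$. If $|k/T-x|_\infty\le\epsilon$, then $z-k\in[0,4\epsilon T]^d$. The downlinks therefore lead from $z$ to $k$ within $4d\epsilon T$ steps. The total time is at most
$$(1-6d\epsilon)T+2LD'+4d\epsilon T\le T-n$$
for large $T$.

Choose $L$ so that the bound (15) is at most $e^{-2\Lambda T}$ for large $T$. Finitely many cubes of radius $\epsilon$ cover $\theta\Omega$, so a union bound proves (7).

Finally, write $\kappa=\kappa(w)$. Jensen's inequality and (6) give $\varphi(w)\ge e^{-h(\kappa)}$. Conversely, the maximum of $\kappa\cdot k$ over $\theta T\Omega\cap\mathbb Z^d$ is $\theta Th(\kappa)-o(T)$. Since $\mu_T\le1$, (7) gives
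$$\mathbb E\mu_T(w)\le e^{-2\theta Th(\kappa)+o(T)}+e^{-\Lambda T}.$$
Taking $\Lambda>2h(\kappa)$ and then $\theta\uparrow1$ yields $\varphi(w)\le e^{-h(\kappa)}$. ∎

## Appendix F: Proof of Lemma 6

As before, it suffices to treat $(A,B)$ using only its uncontrollable modes. Constants do not depend on $T$.

**Step 1: A uniform margin.** By Assumption 3, $\operatorname{supp}A\subset\theta_0\Omega$ for some $\theta_0\in(0,1)$. Every eigenvalue of $A(w)$ therefore satisfies $|\lambda|\le ce^{\theta_0h(\kappa(w))}$.

For $\theta\in(\theta_0,1]$, let $Z_\theta$ be the set of uncontrollable modes with $|\lambda|\ge e^{\theta h(\kappa(w))}$. Since $0$ is interior to $\Omega$, $h(\kappa)$ is at least a positive multiple of $|\kappa|$. Hence $\kappa(w)$ and $\lambda$ are bounded on $Z_\theta$, and $Z_\theta$ is compact.

As $\theta\uparrow1$, these sets decrease to $Z_1$, which is empty by (3) and Lemma 5. So $Z_\theta=\emptyset$ for some $\theta\in(\theta_0,1)$. Put $K=\theta\Omega$.

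**Step 2: A decaying response inside a cone.** Let
$$\Sigma=\{(k,t)\in\mathbb Z^d\times\mathbb Z_{\ge0}:\ k\in tK\}.$$
This is a semigroup, because $K$ is convex. The absolutely summable complex series $\sum_{(k,t)\in\Sigma}f_{k,t}w^{-k}\zeta^t$ form a commutative unital Banach algebra $\mathcal A$. Choose an integer $s\ge1$ with $\operatorname{supp}B\subset\operatorname{int}(sK)$. Then
$$\Pi=[I-\zeta A,\ -\zeta^sB]$$
has entries in $\mathcal A$.

We use the following facts [23, Chs. 10–11]. Every character of $\mathcal A$, that is, every nonzero multiplicative linear functional, has norm one. Every proper ideal lies in the kernel of a character.

We claim that $\chi(\Pi)$ has rank $n$ for each character $\chi$. View $\chi$ as a multiplicative function on $\Sigma$, bounded by one.

Suppose first that $\chi(k_0,t_0)=0$ at some point of $\Sigma$. Let $t\ge1$ and $k\in\operatorname{int}(tK)$. For large $q$ we have $q(k,t)-(k_0,t_0)\in\Sigma$, so $\chi(k,t)^q=0$. Thus $\chi$ vanishes on $\zeta A$ and $\zeta^sB$, and $\chi(\Pi)=[I,0]$.

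Otherwise $\chi$ never vanishes on $\Sigma$, and it extends to the group $\mathbb Z^{d+1}$ generated by $\Sigma$. So $\chi(k,t)=w^{-k}\lambda^{-t}$ for some $w\in\mathcal W$ and $\lambda\ne0$. The bound $|\chi|\le1$ gives $\kappa(w)\cdot x\le\log|\lambda|$ for all rational $x\in K$. By density, $\theta h(\kappa(w))\le\log|\lambda|$. Since $Z_\theta=\emptyset$, the matrix $\chi(\Pi)$ again has rank $n$.

The $n\times n$ minors of $\Pi$ therefore generate the unit ideal. By Cramer's rule, $\Pi$ has a right inverse over $\mathcal A$. Taking real parts of the coefficients, we obtain matrices $x=\sum_tx_t\zeta^t$ and $u=\sum_tu_t\zeta^t$ over $\mathcal A$ with $(I-\zeta A)x-\zeta Bu=I$. That is,
$$x_0=I,\qquad x_{t+1}=Ax_t+Bu_t,\qquad\operatorname{supp}u_t\subset tK,$$
and $\sum_t(\|x_t\|_1+\|u_t\|_1)<\infty$.

**Step 3: Postponing the inputs.** The coefficient of $z^i$ in $\det(zI-A)$ is supported in $(n-i)K$. Repeated use of the Cayley–Hamilton theorem therefore gives
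$$A^j=\sum_{i<n}f_{j,i}A^i.$$
Here the scalar Laurent polynomial $f_{j,i}$ vanishes for $i>j$, is supported in $(j-i)K$ otherwise, and satisfies $\|f_{j,i}\|_1\le c^{j+1}$.

Let $\tilde u$ have the blocks $\sum_{t<T}f_{T-1-t,i}\,u_t$, for $i=0,\dots,n-1$. Then
$$x_T=A^T+\mathcal C\tilde u,\qquad\operatorname{supp}\tilde u\subset TK,\qquad\|\tilde u\|_1\le c^T.$$

**Step 4: The rule.** Take $T'=T-n$. Set $u^k_S=\tilde u^k$ for $k\in S$, and $u^k_S=0$ otherwise. Definition 2(a) holds with $\Delta=\{0\}$. Since $\Phi_S=x_T-\mathcal C(\tilde u-u_S)$,
$$\sum_k\|\Phi^k_{S_{T'}}\|_{L^2}\le\|x_T\|_1+\|\mathcal C\|_1\,c^T\,\mathbb P\big(TK\cap\mathbb Z^d\not\subset S_{T-n}\big)^{1/2}.$$
The first term tends to zero by Step 2. The second tends to zero by (7) with $\Lambda$ sufficiently large. So Definition 2(b) holds for all large $T$. ∎

## Appendix G: Proof of Corollary 2

Here $A(w)=a$, $B(w)=[\beta-w_1,\dots,\beta-w_d]$ and $C=1$. The assumptions of Theorem 1 or Theorem 2 hold. The only hidden mode is $(a,\beta\mathbf 1)$, except that there is none when $d\ge2$ and $\beta=0$. Corollary 1 gives (i), and Theorem 2 gives the last sentence of (ii).

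Let $\beta>0$. Since $M_t(\mathbf 1)\le t$, we have $\varphi(\beta\mathbf 1)\ge\beta$. Lemma 2 then gives (iii).

For $d\ge2$, Lemma 5 gives $\varphi(\beta\mathbf 1)=\beta^{h(\mathbf 1)}$. It remains to show that $h(\mathbf 1)=1$ when $p<1/3$. We use Liggett's bound [22]: in oriented bond percolation on $\mathbb Z^2$ with bond probability greater than $2/3$, the origin starts an infinite open path with positive probability.

Work in the plane spanned by $e_1$ and $e_2$. At time $q$, the downlinks have informed the $q+1$ sites $(-i,i-q)$, $0\le i\le q$. For a site $\ell$ with $\ell_1+\ell_2\ge-q$, call the bond $\ell\to\ell+e_j$, $j\in\{1,2\}$, open if that link is active at time $2q+\ell_1+\ell_2$. The bonds are independently open with probability $1-p>2/3$.

If one of the $q+1$ sites starts an infinite open path, then $M_t(\mathbf 1)\ge t-2q$ for all $t\ge q$. By ergodicity under translation by $e_1-e_2$, the probability of this event tends to one as $q\to\infty$. Since $0\le M_t(\mathbf 1)\le t$, it follows from (6) that $h(\mathbf 1)=1$. ∎
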